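# Posterior convergence rates for decomposable graphical models when the graph is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a known decomposable graph, the $G$-Wishart posterior of a sparse, well-conditioned concentration matrix converges in operator norm even when the dimension $p$ far exceeds the sample size $n$. We ask whether this persists when the graph is given a prior and the edges may be arbitrarily weak. We construct a prior on decomposable graphs for which it does. Suppose the true concentration matrix has eigenvalues bounded away from zero and infinity, and is supported on an unknown graph of bounded degree and treewidth. Then the posterior converges in the $(\infty,\infty)$ norm at rate $(\log np)^C/\sqrt n$, provided this tends to zero. The prior and the exponent $C$ depend on these bounds. We also prove two negative results for $p/n\to\infty$, $\log p=o(n)$ and bounded $G$-Wishart hyperparameters. Every prior on decomposable graphs that consistently selects the graph of one explicit tridiagonal matrix is inconsistent at an explicit matrix in a decomposable model of degree four. The usual sparse Bernoulli, multiplicity-correcting and complexity priors are inconsistent at the same matrix.

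**MSC 2020 subject classifications:** Primary 62F15; secondary 62G20, 62H22.

**Keywords and phrases:** Decomposable graph, graph uncertainty, posterior consistency, beta-min condition, treewidth.

**Contents:** 1. Introduction. 2. Preliminaries. 3. Main results. Appendix. References.

## 1. Introduction

A concentration matrix $\Omega=\Sigma^{-1}$ with more rows than there are observations can still be estimated accurately in operator norm if each row is sparse. Gaussian graphical models record this sparsity in a graph. Frequentist procedures such as CLIME [7] do not need to know the graph. They also need no *beta-min condition*, that is, no lower bound on the nonzero entries.

The classical Bayesian procedure draws a decomposable graph from a prior and then gives $\Omega$ a $G$-Wishart distribution [10, 24]. Decomposability makes the marginal likelihoods explicit, which accounts for much of the popularity of this approach [9, 16]. Its behaviour for a given graph is well understood. Banerjee and Ghosal [2] treated banded graphs. Xiang, Khare and Ghosh [25] treated all decomposable graphs, and obtained the rate $d^{5/2}(\log p/n)^{1/2}$, plus an approximation term, when each row has at most $d$ nonzero entries.

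In applications the graph is rarely given, and the known results are then much more restrictive. The Frobenius norm rates in [3, 21] need $p\log p=o(n)$. The graph selection results in [22] need $p=o(\sqrt n)$. The closest work is by Lee and Cao [19], who obtain an operator norm rate for $p\gg n$. They impose a beta-min condition and allow only $O((n/\log p)^{1/3})$ edges in the entire graph. Other operator norm results use a known ordering of the variables [8, 20] or replace the likelihood by nodewise regressions [1]. To our knowledge, it has been open whether any hierarchical $G$-Wishart posterior is consistent over the class of matrices in [25] when $p\gg n$, even for bounded $d$.

In this paper we construct a graph prior with this property (Theorem 3.1). For bounded $d$, it attains the known-graph rate up to logarithmic factors. There is no beta-min condition and no separate bound on the number of edges. The true graph need only have bounded degree and treewidth, so it need not be decomposable.

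We also show why a new prior is needed. Closing a path on $p$ vertices into a cycle forces a decomposable graph to acquire $p-3$ chords. The closing edge is worth $O(n)$ in log likelihood, so for $p\gg n$ a prior that favours few edges will discard it. Theorem 3.3 proves this failure for the standard sparsity priors. Theorem 3.2 shows that it affects every graph prior that is selection consistent at a certain path model. This resembles the conflict between AIC and BIC found by Yang [26], except that here selection costs consistency itself.

Our prior favours graphs with a shallow, balanced junction tree. In such a graph any missing edge can be inserted cheaply, and the main work is to rebalance the tree afterwards with little loss of likelihood. Balanced elimination orderings come from nested dissection [13]. Splitting a tree decomposition along a separator appears in [4], and potential functions are used to maintain shallow decompositions in [17]. We bound posterior mass by mapping poor parameter values to better ones, in the spirit of [15].

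Section 2 reviews junction trees and the $G$-Wishart distribution. Section 3 defines the prior, states the theorems and a series of lemmas, and proves the theorems. The lemmas are proved in the appendix.

## 2. Preliminaries

### 2.1. Decomposable graphs and junction trees

All graphs have vertex set $V=\{1,\dots,p\}$, and $|H|$ is the number of edges of $H$. A *junction tree* is a finite rooted tree $T$ whose nodes $t$ carry *bags* $B_t\subseteq V$, such that $T_v=\{t:v\in B_t\}$ is nonempty and connected for each $v$. Bags may be empty or repeated. The graph $H(T)$ joins two vertices when they share a bag. The graphs of this form are exactly the decomposable graphs, and every complete set of $H(T)$ lies in a bag [12].

The *home* of $v$ is the node of $T_v$ nearest the root. The *spread* of $T$ is $\max_v|T_v|$. For a node $t$, we write

- $O_t$ for the set of vertices whose home is $t$;
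- $J_t=B_t\setminus O_t$ for the vertices that $t$ shares with its parent;
- $R_t$ for the set of vertices whose home is $t$ or a descendant of $t$.

No edge of $H(T)$ joins $R_t$ to $V\setminus(R_t\cup J_t)$.

For $H=H(T)$ and nonempty $B\subseteq V$, put $\mu_H(B)=\#\{t:B_t=B\}-\#\{t:J_t=B\}$. For nonempty $U$, the sum $\sum_{B\supseteq U}\mu_H(B)$ counts nodes minus edges of the subtree $\bigcap_{v\in U}T_v$. It is therefore one if $U$ is complete and zero otherwise. Möbius inversion gives, as in [6],
$$\mu_H(B)=\sum_{U\supseteq B,\ U\text{ complete in }H}(-1)^{|U\setminus B|}.\tag{2.1}$$
In particular $\mu_H$ does not depend on the choice of $T$.

A graph has treewidth less than $d$ if it is a subgraph of some $H(T)$ with all bags of size at most $d$. This holds for every decomposable graph of maximum degree less than $d$.

**Lemma 2.1** ([23]). *Let $G$ have treewidth less than $d$, and let $U\subseteq V$. There is a partition $V=A_1\cup Z\cup A_2$ such that $|Z|\le d$, no edge of $G$ joins $A_1$ to $A_2$, and $|A_k\cap U|\le\frac23|U|$ for $k=1,2$.*

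### 2.2. The G-Wishart distribution

Let $H$ be decomposable, and let $P_H$ be the cone of positive definite matrices that vanish at the non-edges of $H$. The distribution $W_H(\delta,D)$ has density
$$z_H(\delta,D)^{-1}(\det\Omega)^{\delta/2}\exp\{-\mathrm{tr}(D\Omega)/2\},\qquad\Omega\in P_H.$$
Write $A_B$ for a principal submatrix and $\Gamma_k$ for the multivariate gamma function. By [10, 24],
$$z_H=\prod_Bz_B^{\mu_H(B)},\qquad z_B(\delta,D)=\Gamma_{|B|}(s)\det(D_B/2)^{-s},\qquad s=\frac{\delta+|B|+1}2.\tag{2.2}$$
For observations $\boldsymbol Y_1,\dots,\boldsymbol Y_n$, let $S=n^{-1}\sum_i\boldsymbol Y_i\boldsymbol Y_i^T$ and $\hat S=S+D/n$. Given $H$, the posterior is $W_H(\delta+n,n\hat S)$, and the marginal likelihood is
$$m(H)=(2\pi)^{-np/2}z_H(\delta+n,n\hat S)/z_H(\delta,D).$$

For positive definite $A$, consider the function $\frac12\{\mathrm{tr}(A\Omega)-\log\det\Omega-p\}$ on $P_H$. Its minimizer and minimum are [18]
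$$K_H(A)=\sum_B\mu_H(B)[A_B^{-1}],\qquad F_H(A)=\frac12\sum_B\mu_H(B)\log\det A_B,\tag{2.3}$$
where brackets denote padding with zeros. Adding edges cannot increase $F_H(A)$, and $K_H(A)=A^{-1}$ if $A^{-1}\in P_H$.

**Lemma 2.2** ([25, Lemma 3.3 and (3.28)]). *Order $V$ by a perfect elimination scheme of $H$. Let $Q_i$ be the set of later neighbours of $i$, and let $\hat L$ be the Cholesky factor of $K_H(\hat S)$. Given $H$ and the data, the Cholesky factor of $\Omega$ is distributed as*
$$\hat L\,\mathrm{diag}(\xi_1,\dots,\xi_p)+n^{-1/2}W.$$
*Here $\xi_i>0$ and $n\xi_i^2\sim\chi^2_{n+|Q_i|+\delta+2}$. Column $i$ of $W$ vanishes off $Q_i$ and is $MVN(0,\hat S_{Q_i}^{-1})$ on $Q_i$.*

## 3. Main results

We write $\|A\|$ for the spectral norm, $\|A\|_F$ for the Frobenius norm, $\|A\|_{\max}$ for the largest absolute entry, and $\|A\|_{(\infty,\infty)}$ for the largest absolute row sum. For symmetric matrices, $\|A\|\le\|A\|_{(\infty,\infty)}$.

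The observations are independent $MVN_p(0,\bar\Omega^{-1})$ vectors, with probability and expectation denoted by $\bar P$ and $\bar E$. We let $n\to\infty$ and $p=p_n\to\infty$, and suppress dependence on $n$. The numbers $\epsilon_0$, $\delta$ and $a$ below are fixed.

We first define the graph prior. It has two tuning parameters, $M\ge1$ and $\gamma\ge0$. Put
$$h=\lceil\log_{3/2}p\rceil,\qquad\nu=\sqrt{\log(np)/n}+\gamma.$$
The *level* $\ell(t)$ of a node is $h$ minus its distance from the root. The level $\ell(v)$ of a vertex is that of its home. A junction tree is *balanced* if $\ell(t)\ge0$ and $|R_t|\le(3/2)^{\ell(t)}$ for all $t$. Its *cost* is
$$\Phi(T)=\sum_{v\in V}\{|T_v|+2h\,\ell(v)\}.\tag{3.1}$$

A balanced tree is *admissible* if its spread is at most $M$ and $|O_t|\le M^2$ for all $t$. A graph $H$ is admissible if $H=H(T)$ for an admissible $T$, and $\Phi(H)$ is the least cost of such a tree. The empty graph is one example. The prior is
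$$\pi(H)\propto\exp\big[-n\nu^2\{M^{25}|H|+M^{30}\Phi(H)\}\big],\qquad H\text{ admissible}.\tag{3.2}$$

**Assumption 1.** *The eigenvalues of $\bar\Omega$ lie in $[\epsilon_0,\epsilon_0^{-1}]$.*

**Assumption 2.** *Given $H$, the prior on $\Omega$ is $W_H(\delta,D)$, where $\delta>0$ and the eigenvalues of $D$ lie in $[a^{-1},a]$.*

**Assumption 3.** *There is a graph $G$, with maximum degree and treewidth less than $d$, such that $\|\bar\Omega-\tilde\Omega\|_{(\infty,\infty)}\le\gamma$. Here $d\ge2$, and $\tilde\Omega$ is $\bar\Omega$ with the entries at the non-edges of $G$ set to zero.*

Let $b(r)$ be the largest number of vertices in a ball of radius $r$ in $G$.

**Assumption 4.** *$M\ge C_0d^4h^2\,b(r)$, where $r=\lceil C_0\log(dh)\rceil$, and $M^{20}\nu\to0$.*

The following theorem is our main result.

**Theorem 3.1.** *There is a constant $C_0$, depending only on $\epsilon_0$, such that under Assumptions 1–4 and the graph prior (3.2),*
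$$\bar E\big[Pr\{\|\Omega-\bar\Omega\|_{(\infty,\infty)}\ge\epsilon_n\mid\boldsymbol Y\}\big]\to0,\qquad\epsilon_n=M^{20}\Big(\sqrt{\log(np)/n}+\gamma\Big).$$

**Remark 3.1.** The lower bound on $M$ can be met without knowing $G$.

(i) Since $b(r)\le d^r$, one can take $M=(d\log p)^{C\log d}$ with $C=C(\epsilon_0)$. For bounded $d$ and $\gamma=0$, this gives the rate $(\log np)^{C'}/\sqrt n$. It allows $p$ to grow as $\exp(n^c)$ for some $c>0$.

(ii) The single choice $M=\exp\{(\log\log p)^2\}$, $\gamma=0$ serves all fixed $d$ and $\epsilon_0$. It gives the rate $n^{-1/2+o(1)}$ when $p$ grows polynomially in $n$.

(iii) If $G$ is a band graph in an unknown ordering, then $b(r)\le dr$, and $M=d^6\log^3p$ suffices.

The exponents are large and have not been optimized. We make no claim that the posterior can be sampled efficiently.

We now turn to the negative results. Let $H_0$ be the path $1,2,\dots,p$. Let $\Omega_0$ have unit diagonal, entries $1/4$ on the edges of $H_0$, and zeros elsewhere. Let $\Omega_1$ be the same matrix with the additional edge $\{1,p\}$, also of value $1/4$. Both have eigenvalues in $[1/2,3/2]$.

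In the ordering $1,p,2,p-1,\dots$, the matrix $\Omega_1$ has bandwidth two. It thus lies in a decomposable model of degree four. If that model is known, [25, Theorem 3.1] gives the rate $\sqrt{\log p/n}$.

**Theorem 3.2.** *Let Assumption 2 hold, with $p/n\to\infty$ and $\log p=o(n)$. Take any sequence of priors on decomposable graphs. If $\bar E[Pr\{H=H_0\mid\boldsymbol Y\}]\to1$ when $\bar\Omega=2\Omega_0$, then for $\bar\Omega=\Omega_1$,*
$$\bar E\big[Pr\{\|\Omega-\bar\Omega\|>1/(5a)\mid\boldsymbol Y\}\big]\to1.$$

**Theorem 3.3.** *Let Assumption 2 hold, with $p/n\to\infty$, and put $N=\binom p2$. On any family of decomposable graphs that contains $H_0$, let the graph prior be one of*

*(a) $\pi(H)\propto\theta^{|H|}$, with $0<\theta=O(1/p)$;*

*(b) $\pi(H)\propto\theta^{|H|}\big/\binom N{|H|}$, with $0<\theta\le1$.*

*Then for $\bar\Omega=\Omega_1$, we have $\bar E[Pr\{\|\Omega-\bar\Omega\|\ge1/4\mid\boldsymbol Y\}]\to1$.*

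**Remark 3.2.** Family (a) contains the sparse Bernoulli graph prior of [16]. Family (b) contains the multiplicity-correcting graph prior of [9], and that of [19] without its cap on the number of edges.

The zeros of $\Omega_1$ inside the band play no role. Replacing them by $1/(np)$ changes the law of the sample by $o(1)$ in total variation. Both failures therefore also occur at a matrix whose support is exactly decomposable.

We now state the lemmas needed for Theorem 3.1. Throughout them, Assumptions 1–4 hold and $n$ is large. Constants $C$ may depend on $\epsilon_0,\delta,a$, but in Lemmas 3.1–3.5 they depend only on $\epsilon_0$. The constant $C_0$ is taken large relative to the latter.

Put $\Sigma=\tilde\Omega^{-1}$ and $\kappa=2/\epsilon_0$, so that the eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$. Abbreviate $K_H=K_H(\Sigma)$ and $F_H=F_H(\Sigma)$. Define
$$\lambda=M^{30}\nu^2,\qquad\eta^2=32\kappa^2dh^2\lambda,\qquad\Psi(T)=F_{H(T)}+\lambda\Phi(T).$$
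By Assumption 4,
$$d\eta\le M^{31/2}\nu\to0.\tag{3.3}$$
In an admissible tree every bag has at most $(h+1)M^2\le M^3$ vertices. Hence every closed neighbourhood in an admissible graph has at most $M^4$ vertices.

Call $H$ *good* if it contains every edge $\{i,j\}$ with $|\tilde\Omega_{ij}|>\eta$, and call $T$ good if $H(T)$ is. The first lemma controls the fitted matrix through the spread alone, whatever the size of the bags.

**Lemma 3.1.** *Let $T$ have spread at most $s$, and let $H=H(T)$.*

*(a) $\|K_H\|\le\kappa s$.*

*(b) If $\max_t\|(A-\Sigma)_{B_t}\|\le x\le1/(2\kappa)$, then $\|K_H(A)-K_H\|\le Csx$.*

*(c) If $H$ is good, then $\|K_H-\tilde\Omega\|\le Csd\eta$.*

The next three lemmas describe operations on balanced trees.

**Lemma 3.2** (Insertion). *Let $T$ be balanced, and let $\{i,j\}$ be an edge of $G$ missing from $H(T)$. There is a balanced $T'$ whose graph contains $H(T)$ and $\{i,j\}$, with*
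$$F_{H(T)}-F_{H(T')}\ge\frac{\tilde\Omega_{ij}^2}{2\kappa^2},\qquad\Phi(T')-\Phi(T)\le4dh^2.$$
*It is obtained by adding at most $2h$ nodes to $T_v$ for each $v$ in the closed $G$-neighbourhood of $i$.*

**Lemma 3.3** (Pruning). *Let $T$ be balanced and good, with $|T_v|>M$. One can remove $v$ from a bag so that no home changes, the tree remains balanced and good, and $\Psi$ does not increase.*

**Lemma 3.4** (Splitting). *Let $T$ be balanced and good, with spread at most $M$. Suppose $|O_t|>M^2$ and $|J_t|\le hM^2$. One can modify the subtree rooted at $t$ to obtain a balanced, good tree $T'$ with*
$$\Psi(T')\le\Psi(T)-\lambda|O_t|/2.$$
*Homes outside this subtree do not change. In $T'$, the node $t$ is home to at most $d$ vertices and has exactly two children. Every new edge has an endpoint whose home in $T'$ is $t$ or one of these children.*

Together, these operations repair any admissible graph that omits a strong edge.

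**Lemma 3.5.** *Let $H$ be admissible and not good. There are a good admissible graph $H'$, a number $g\ge0$ and a matrix $K_*$ with the following properties. If $k_+$ is the number of edges of $H'$ that are not in $H$, then*
$$F_H+\lambda\Phi(H)-F_{H'}-\lambda\Phi(H')\ge\frac g2+\frac{\lambda k_+}{8M^4},\tag{3.4}$$
$$\|K_H-K_*\|_F^2\le CM^2g,\qquad\|K_*-K_{H'}\|_{\max}\le CMd\eta.\tag{3.5}$$

The data enter only through the event $\mathcal E=\{\|\hat S-\Sigma\|_{\max}\le C_1\nu\}$. By [5, Lemma A.3] and a union bound, $\|S-\bar\Omega^{-1}\|_{\max}\le C\sqrt{\log p/n}$ with probability tending to one. Also $\|\bar\Omega^{-1}-\Sigma\|\le C\gamma$ and $\|D/n\|\le a/n$. Hence $\bar P(\mathcal E)\to1$ for a large constant $C_1$.

**Lemma 3.6.** *On $\mathcal E$, for all admissible $H,H'$ that differ in $k$ edges,*
$$\Big|\frac1n\log\frac{m(H')}{m(H)}-(F_H-F_{H'})-\frac12\mathrm{tr}\{(K_H-K_{H'})(\hat S-\Sigma)\}\Big|\le CM^{11}\nu^2k.$$
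*Moreover, $K_H-K_{H'}$ has at most $M^8k$ nonzero entries.*

**Lemma 3.7.** *On $\mathcal E$, every good admissible $H$ satisfies*
$$Pr\{\|\Omega-\bar\Omega\|_{(\infty,\infty)}\ge\epsilon_n\mid H,\boldsymbol Y\}\le C/p.$$

**Proof of Theorem 3.1.** Work on $\mathcal E$. By Lemma 3.7, it suffices to show that the graphs that are not good have vanishing posterior mass.

Let $H$ be such a graph, and take $H',g,K_*$ from Lemma 3.5. Let $k_-$ count the edges of $H$ that are not in $H'$, and put $k=k_++k_-\ge1$. Apply (3.5) and the Cauchy–Schwarz inequality on the support of $K_H-K_{H'}$. With (3.3), this gives
$$\begin{aligned}
\tfrac12\big|\mathrm{tr}\{(K_H-K_{H'})(\hat S-\Sigma)\}\big|
&\le C\nu\big(\sqrt{M^8k}\cdot M\sqrt g+M^8k\cdot Md\eta\big)\\
&\le g/2+CM^{49/2}\nu^2k.
\end{aligned}$$
Combining this with Lemma 3.6, (3.2) and (3.4), we get
$$\frac1n\log\frac{\pi(H'\mid\boldsymbol Y)}{\pi(H\mid\boldsymbol Y)}\ge\nu^2\Big\{\frac{M^{26}}8k_++M^{25}(k_--k_+)-CM^{49/2}k\Big\}\ge\frac12M^{25}\nu^2k,$$
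since $M\to\infty$. As $n\nu^2\ge\log p$, it follows that $\pi(H\mid\boldsymbol Y)\le p^{-3k}\pi(H'\mid\boldsymbol Y)$.

At most $p^{2k}$ graphs differ from a given $H'$ in $k$ edges. Therefore
$$\sum_{H\text{ not good}}\pi(H\mid\boldsymbol Y)\le\sum_{H'}\pi(H'\mid\boldsymbol Y)\sum_{k\ge1}p^{2k}p^{-3k}\le\frac1{p-1}.\qquad\square$$

The next two proofs use an elementary fact. A decomposable graph that contains the cycle $1,2,\dots,p,1$ contains a triangulation of the $p$-gon: choose a chord, and repeat on the two shorter cycles. There are at most $4^p$ triangulations, and each has $2p-3$ edges.

**Proof of Theorem 3.2.** We couple the two experiments. Draw $\boldsymbol Y_i\sim MVN(0,\Omega_0^{-1})$, with sample covariance $S_0$, and put
$$Q=\Omega_0^{-1/2}\big(\Omega_0^{-1/2}\Omega_1\Omega_0^{-1/2}\big)^{-1/2}\Omega_0^{1/2}.$$
The vectors $\boldsymbol Y_i/\sqrt2$ have concentration matrix $2\Omega_0$. The vectors $Q\boldsymbol Y_i$ have concentration matrix $\Omega_1$ and sample covariance $S_1=QS_0Q^T$.

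The matrix $Q-I$ has rank at most two and bounded norm, and
$$S_1-S_0=(Q-I)S_0Q^T+S_0(Q-I)^T.$$
For a fixed unit vector $u$, the expectation of $\|S_0u\|^2$ is at most $C(1+p/n)$. So the nuclear norm of $n(S_1-S_0)$ is $O_P(\sqrt{np})=o_P(p)$.

Let $\Pi_0$ be the posterior law of $(H,\Omega/2)$ given the first sample. Let $\Pi_1$ be the posterior law of $(H,\Omega)$ given the second. Since $P_H$ has dimension $p+|H|$, a change of variables shows that $d\Pi_1/d\Pi_0$ is proportional to
$$w(H,\Omega)=2^{-|H|}\exp\big[\tfrac12\mathrm{tr}(D\Omega)-\tfrac n2\mathrm{tr}\{(S_1-S_0)\Omega\}\big].$$
The graph prior has cancelled.

With $c=1/(5a)<1/4$, set
$$\mathcal A_0=\{H=H_0,\ \|\Omega-\Omega_0\|\le c\},\qquad\mathcal A_1=\{\|\Omega-\Omega_1\|\le c\}.$$
The selection hypothesis and [25, Theorem 3.1], applied to $H_0$, give $\Pi_0(\mathcal A_0)\to1$ in probability. On $\mathcal A_1$ the graph contains the cycle, so $|H|\ge2p-3$. The values of $\mathrm{tr}(D\Omega)$ on the two sets differ by at most $2acp+a$. Hence
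$$\Pi_1(\mathcal A_1)\le\frac{\sup_{\mathcal A_1}w}{\Pi_0(\mathcal A_0)\inf_{\mathcal A_0}w}\le2^{-(p-2)}e^{p/5+o_P(p)},$$
which tends to zero in probability. $\square$

**Proof of Theorem 3.3.** We divide the graphs into three classes.

*Graphs that do not contain the cycle.* Some entry of $\Omega-\bar\Omega$ equals $-1/4$, so $\|\Omega-\bar\Omega\|\ge1/4$.

*Graphs with more than $np$ edges.* Given $H$ and the data, homogeneity on the cone $P_H$ shows that $n\,\mathrm{tr}(\hat S\Omega)$ is $\chi^2$ with $(n+\delta+2)p+2|H|\ge3np$ degrees of freedom. With probability tending to one, $\mathrm{tr}(\hat S\bar\Omega)\le3p/2$ and $\mathrm{tr}\,\hat S\le3p$. Then
$$\|\Omega-\bar\Omega\|\ge\frac{\mathrm{tr}\{\hat S(\Omega-\bar\Omega)\}}{\mathrm{tr}\,\hat S}\ge\frac13$$
with conditional probability tending to one, uniformly in $H$.

*The remaining graphs.* Call this class $\mathcal H$. We show that its posterior mass vanishes, starting with the bound
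$$\pi(\mathcal H)\le(C/p)^p\,\pi(H_0).\tag{3.6}$$
In case (a), the ratio $\pi(\mathcal H)/\pi(H_0)$ is at most $4^p\theta^{p-2}(1+\theta)^N$, which gives (3.6).

In case (b) it suffices to treat $\theta=1$. Let $f_k$ be the fraction of all $k$-edge graphs that lie in $\mathcal H$. For $k\le10p$,
$$f_k\le4^p(k/N)^{2p-3}\le(C/p)^{2p}.$$
For $10p<k\le np$, complete sets have at most $\omega=\lfloor2\sqrt k\rfloor$ vertices. To encode a decomposable graph, first give a perfect elimination scheme and the first later neighbour, if any, of each vertex. There are at most $p^{2p}$ choices. The later neighbours of a vertex lie in the complete set formed by that first neighbour and its own later neighbours. A $p\times\omega$ binary array with $k$ ones therefore determines the graph. Consequently
$$f_k\le p^{2p}\binom{p\omega}k\Big/\binom Nk\le p^{2p}(5\sqrt k/p)^k\le(C/p)^{3p},$$
because $(5\sqrt k/p)^k$ decreases for $k\le np=o(p^2)$. Summing over $k$ and using $\binom N{p-1}\le(Cp)^p$ proves (3.6).

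Let $\bar m$ be the true likelihood. We bound $m(H_0)/\bar m$ from below as in [14]. Consider the matrices in $P_{H_0}$ with $\|\Omega-\Omega_0\|_{\max}\le n^{-1/2}$. By (2.2) the prior density on this set is at least $e^{-Cp}$, so its prior mass is at least $(Cn)^{-p}$. On this set $n\|\Omega-\bar\Omega\|_F^2\le Cp$, so the log likelihood ratio has mean at least $-Cp$ and variance at most $Cp$. By the inequalities of Jensen and Chebyshev, $m(H_0)/\bar m\ge(Cn)^{-p}$ with probability tending to one.

Finally, $\sum_{H\in\mathcal H}\pi(H)m(H)/\bar m$ has expectation $\pi(\mathcal H)$. Markov's inequality and (3.6) give $\pi(\mathcal H\mid\boldsymbol Y)\le p\,(Cn/p)^p\to0$ with probability tending to one. $\square$

## Appendix

For disjoint sets $X,X',J$, write $\Sigma_{XX'|J}=\Sigma_{XX'}-\Sigma_{XJ}\Sigma_J^{-1}\Sigma_{JX'}$, and define $\Sigma_{XX|J}$ in the same way. Put
$$e(X\mid J)=\tfrac12\log\det\Sigma_{XX|J},\qquad\mathcal I(X;X'\mid J)=e(X\mid J)-e(X\mid J\cup X').$$
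The quantity $\mathcal I$ is a Gaussian conditional mutual information, so it is nonnegative and increasing in $X$. By (2.3),
$$F_{H(T)}=\sum_te(O_t\mid J_t).\tag{A.1}$$

Let $Q=(\Sigma_{X\cup X'\cup J})^{-1}$. Then $\mathcal I=-\frac12\sum_k\log(1-\rho_k^2)$, where the $\rho_k$ are the partial canonical correlations. They are the singular values of $\Sigma_{XX|J}^{-1/2}\Sigma_{XX'|J}\Sigma_{X'X'|J}^{-1/2}$, and also of $Q_X^{-1/2}Q_{XX'}Q_{X'}^{-1/2}$. All conditional covariance matrices have eigenvalues in $[\kappa^{-1},\kappa]$, so $1-\rho_k^2\ge\kappa^{-2}$. Hence
$$\mathcal I(X;X'\mid J)\le C\min\{\|\Sigma_{XX'|J}\|_F^2,\ \|Q_{XX'}\|_F^2\}.\tag{A.2}$$

For a good graph $H$, let $\tilde\Omega^H$ be $\tilde\Omega$ with the entries at the non-edges of $H$ set to zero, and let $\Sigma^H$ be its inverse. Each row loses at most $d$ entries, each of size at most $\eta$. By (3.3), $\tilde\Omega^H\in P_H$ and
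$$\|\tilde\Omega-\tilde\Omega^H\|\le d\eta,\qquad\|\Sigma-\Sigma^H\|\le Cd\eta.\tag{A.3}$$

**Proof of Lemma 3.1.** Suppose each symmetric matrix $E_t$ is supported on $B_t\times B_t$. For a vector $y$,
$$\Big|y^T\sum_tE_t\,y\Big|\le\max_t\|E_t\|\sum_t\|y_{B_t}\|^2\le s\max_t\|E_t\|\,\|y\|^2.$$
Now $K_H(A)=\sum_t([A_{B_t}^{-1}]-[A_{J_t}^{-1}])$. Dropping the subtracted terms gives (a). For (b), each inverse in this sum changes by at most $2\kappa^2x$ when $\Sigma$ is replaced by $A$. For (c), take $A=\Sigma^H$, for which $K_H(A)=\tilde\Omega^H$, and use (A.3). $\square$

**Proof of Lemma 3.2.** The subtrees $T_i$ and $T_j$ are disjoint. Let $t$ be the node of $T_j$ nearest to $T_i$. For every $v$ in the closed $G$-neighbourhood of $i$, extend $T_v$ along the shortest path to $t$. This leaves $T_j$ unchanged.

Homes move only toward the root, so no set $R_u$ grows and the new tree $T'$ is balanced. At most $d$ vertices are affected. Each gains at most $2h$ nodes and at most $h$ levels, so the cost rises by at most $d(2h+2h^2)\le4dh^2$.

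Let $B$ be the new bag at $t$. It is the only bag containing both $i$ and $j$. Replace $t$ by two adjacent nodes with bags $B\setminus\{i\}$ and $B\setminus\{j\}$. Attach each former neighbour of $t$ to the first if its bag lacks $i$, and to the second otherwise. The result is a junction tree for the graph $H^-$ obtained from $H(T')$ by deleting $\{i,j\}$. Since $H(T)\subseteq H^-$, formula (2.3) gives, with $Q=\Sigma_B^{-1}$,
$$F_{H(T)}-F_{H(T')}\ge F_{H^-}-F_{H(T')}=\mathcal I(i;j\mid B\setminus\{i,j\})\ge\frac{Q_{ij}^2}{2Q_{ii}Q_{jj}}.$$
Row $i$ of $\tilde\Omega$ is supported in $B$, so the Schur complement formula gives $Q_{ij}=\tilde\Omega_{ij}$. Also $Q_{ii},Q_{jj}\le\kappa$. $\square$

**Proof of Lemma 3.3.** Call $t\in T_v$ terminal if none of its children lies in $T_v$. The paths from the home of $v$ to the terminal nodes cover $T_v$, and each has at most $h+1$ nodes. Since $M\ge(h+1)b(r)$, there are more than $b(r)$ terminal nodes. Their sets $R_t$ are disjoint. So for one of them, $R=R_t$ misses the $G$-ball of radius $r$ about $v$. In particular $v\in J_t$.

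Remove $v$ from $B_t$. Homes are unchanged and $\Phi$ falls by one. Every lost edge joins $v$ to $O_t\subseteq R$, and so is not an edge of $G$. By (A.1), $F$ rises by
$$\mathcal I(O_t;v\mid J_t\setminus\{v\})\le\mathcal I(R;v\mid J_t\setminus\{v\}).$$

Put $U=V\setminus(R\cup J_t)$ and $Q=(\Sigma_{R\cup J_t})^{-1}$. Since $\tilde\Omega_{Rv}=0$,
$$Q_{Rv}=-\tilde\Omega_{RU}\tilde\Omega_U^{-1}\tilde\Omega_{Uv}=-\frac1\kappa\sum_{k\ge0}\tilde\Omega_{RU}(I-\tilde\Omega_U/\kappa)^k\tilde\Omega_{Uv}.$$
As in the decay estimates of [11], the terms with $k+2\le r$ vanish, and $\|I-\tilde\Omega_U/\kappa\|\le q:=1-\kappa^{-2}$. No edge of $H(T)$ joins $R$ to $U$, so $\|\tilde\Omega_{RU}\|\le d\eta$ by (A.3). Hence $\|Q_{Rv}\|\le Cd\eta q^r$.

By (A.2), the rise in $F$ is at most $Cd^3h^2q^{2r}\lambda$. This is at most $\lambda$ when $C_0$ is large, because $r\ge C_0\log(dh)$. $\square$

**Proof of Lemma 3.4.** Since $|R_t|>1$, we have $\ell(t)\ge1$. Apply Lemma 2.1 to $G$ with $U=R_t$, obtaining $A_1,Z,A_2$. We modify $T$ in two steps.

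*Step 1.* Extend $T_v$ up to $t$ for each $v\in Z\cap R_t$. Replace the children of $t$ by a single child $t'$, creating one if necessary. Its bag is the union of $B_t$ and the bags of those children, and its children are the former grandchildren of $t$. Then remove $O_t\setminus Z$ from $B_t$.

The result is a junction tree. Every old bag lies in a new bag, so no edge is lost and $F$ does not rise. The vertices with home $t$ are now those of $Z\cap R_t$, and $R_{t'}=R_t\setminus Z$. Every new edge has an endpoint with home $t$ or $t'$.

*Step 2.* Replace the subtree rooted at $t'$ by two copies, both attached to $t$. In copy $k$, intersect every bag with $A_k\cup Z$. A vertex of $Z$ that occurs below $t$ also lies in $B_t$, so the result $T'$ is a junction tree.

The copies of $t'$ have level $\ell(t)-1$, and their sets $R$ are $R_t\cap A_k$, of size at most $(3/2)^{\ell(t)-1}$. Lower nodes keep their levels, and their sets $R$ can only shrink. So $T'$ is balanced. Every lost edge joins $A_1$ to $A_2$, so $T'$ is good. The assertions about homes and new edges follow from the construction.

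*Change in cost.* A vertex of $Z$ now occupies at most $2(M+h+1)\le4M$ nodes and has gained at most $h$ levels. Outside $Z$, only vertices of $J_t$ can occupy more nodes than before, and each gains at most one. The vertices of the original set $O_t\setminus Z$ lose one level, and all other levels outside $Z$ are unchanged. Thus $T'$ has spread at most $4M$, and
$$\Phi(T')-\Phi(T)\le hM^2+4dM+2dh^2-2h(|O_t|-d)\le-|O_t|.\tag{A.4}$$
The last inequality uses $|O_t|>M^2$ and $M\ge C_0d^4h^2$.

*Change in fit.* Let $u$ be a node below $t$ after Step 1, with copies $u_1,u_2$. Under $\Sigma$, the variables in $A_1$ and $A_2$ are independent given those in $Z$. Therefore
$$e(O_u\mid J_u)\ge e(O_u\mid J_u\cup Z)=\sum_{k=1}^2e(O_{u_k}\mid J_{u_k}\cup Z).$$
By (A.1) and (A.2), the rise in $F$ is at most
$$\sum_u\mathcal I(O_u;Z\setminus J_u\mid J_u)\le C\sum_u\sum_{z\in Z\setminus J_u}\|\Sigma_{O_uz|J_u}\|^2,\tag{A.5}$$
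where $u$ now runs over the nodes below $t$ in $T'$.

The number of these nodes may be of order $p$, so we need a bound that is summable in $u$. Put $\Sigma'=\Sigma^{H(T')}$. Let $X_u=[\,I,\ -\Sigma_{O_uJ_u}\Sigma_{J_u}^{-1}]$, and define $X_u'$ in the same way from $\Sigma'$. By (A.3), $\|X_u-X_u'\|\le Cd\eta$ and $\|X_u'\|\le C$.

In (A.5) we have $z\notin R_u\cup J_u$. The Markov property of $\Sigma'$ on $H(T')$ then gives $X_u'\Sigma'_{B_uz}=0$, and so
$$\Sigma_{O_uz|J_u}=(X_u-X_u')\Sigma_{B_uz}+X_u'(\Sigma-\Sigma')_{B_uz}.$$
Each vertex lies in at most $4M$ bags. For fixed $z$, the squared norms therefore sum over $u$ to at most
$$CM\big\{d^2\eta^2\|\Sigma\|^2+\|\Sigma-\Sigma'\|^2\big\}\le CMd^2\eta^2.$$
Thus (A.5) is at most $CMd^3\eta^2\le CMd^4h^2\lambda\le\lambda M^2/2$. Together with (A.4), this proves the lemma. $\square$

**Proof of Lemma 3.5.** Start from an admissible tree $T$ for $H$ with $\Phi(T)=\Phi(H)$.

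*Phase 1.* While an edge with $|\tilde\Omega_{ij}|>\eta$ is missing, insert it by Lemma 3.2. Let $N_1$ be the number of insertions, and let $T_1$ be the resulting good tree, with graph $H_1\supseteq H$. Put $g=F_H-F_{H_1}$ and $K_*=K_{H_1}$. By the choice of $\eta$,
$$g\ge16dh^2\lambda N_1,\qquad\lambda\{\Phi(T_1)-\Phi(T)\}\le4dh^2\lambda N_1\le g/4.\tag{A.6}$$
Each vertex is affected by at most $d^2$ insertions, so $T_1$ has spread at most $M+2hd^2\le2M$.

*Phase 2.* Prune until the spread is at most $M$. Then visit the levels $h,h-1,\dots,1$ in turn. At each level, split every node with $|O_t|>M^2$, pruning back to spread at most $M$ after each split.

When $t$ is split, each of its ancestors is home to at most $M^2$ vertices. So $|J_t|\le hM^2$, as Lemma 3.4 requires. Nodes of level zero are home to at most one vertex. The final tree $T'$ is therefore admissible and good. Put $H'=H(T')$.

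Let $N_2$ be the sum of $|O_t|$ over the splits, each term taken just before its split. Lemmas 3.3 and 3.4 and (A.6) give
$$\Psi(T)-\Psi(T')\ge\frac{3g}4+\frac{\lambda N_2}2\ge\frac g2+\frac\lambda2(dN_1+N_2).\tag{A.7}$$

*New edges.* At each insertion, mark the at most $d$ affected vertices. After each split, mark the vertices whose home is the split node or one of its two children. Every edge of $H'$ that is not in $H$ has a marked endpoint.

The split nodes account for at most $N_2$ marks, since $d\le M^2$. Children that are home to at most $M^2$ vertices account for at most $2N_2$. Any other child is itself split at the next level. Its set $O$ is unchanged until then, because pruning moves no homes and the intervening splits act on disjoint subtrees. Such children account for at most $N_2$ marks.

There are thus at most $dN_1+4N_2$ marked vertices, each of degree at most $M^4$ in $H'$. Hence $k_+\le4M^4(dN_1+N_2)$. With (A.7) and $\Phi(H')\le\Phi(T')$, this proves (3.4).

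*Proof of (3.5).* By Lemma 3.1(a), matrices on the segment from $K_{H_1}$ to $K_H$ have norm at most $2\kappa M$. On that segment, the second derivative of $-\log\det$ in a direction $E$ is at least $\|E\|_F^2/(2\kappa M)^2$. The matrix $K_{H_1}$ is the minimizer over $P_{H_1}$, which contains $K_H$. Taylor's formula therefore gives $g\ge\|K_H-K_{H_1}\|_F^2/(CM^2)$. The second bound in (3.5) follows from Lemma 3.1(c), applied to $H_1$ and $H'$. $\square$

**Proof of Lemma 3.6.** For each of the $k$ differing edges $f$, let $U_f$ be the closed neighbourhood of one endpoint, taken in the graph that contains $f$. Then $|U_f|\le M^4$.

Suppose $\mu_H(B)\ne\mu_{H'}(B)$. By (2.1), some superset of $B$ is complete in exactly one of the two graphs, so $B\subseteq U_f$ for some $f$. By (2.3), $K_H-K_{H'}$ is supported on $\bigcup_f(U_f\times U_f)$, which has at most $M^8k$ elements. An admissible graph also satisfies $\sum_{B\ni v}|\mu_H(B)|\le2M$ for each $v$. Therefore
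$$\sum_B|\mu_H(B)-\mu_{H'}(B)|\le4M^5k.\tag{A.8}$$

All sets that occur have $|B|\le M^3\le n$. On $\mathcal E$, $\|(\hat S-\Sigma)_B\|_F\le CM^3\nu\to0$. Stirling's formula in (2.2) gives
$$\frac1n\log\frac{z_B(\delta+n,n\hat S)}{z_B(\delta,D)}=-\frac{|B|}2-\frac12\log\det\hat S_B+O\Big(\frac{|B|^2\log n}n\Big).$$
A Taylor expansion gives
$$\log\det\hat S_B=\log\det\Sigma_B+\mathrm{tr}\{\Sigma_B^{-1}(\hat S-\Sigma)_B\}+O(M^6\nu^2).$$
Both remainders are $O(M^6\nu^2)$, uniformly in $B$. Multiply by $\mu_{H'}(B)-\mu_H(B)$ and sum over $B$. The terms $|B|/2$ cancel, since $\sum_B\mu_H(B)|B|=p$ for every $H$. The claim now follows from (2.3) and (A.8). $\square$

**Proof of Lemma 3.7.** By Lemma 3.1(b), (c) and (3.3),
$$\|K_H(\hat S)-\tilde\Omega\|\le CM^4\nu+CMd\eta\le CM^{33/2}\nu\to0.$$
In particular $\|\hat L\|\le C$ in Lemma 2.2. The sets $Q_i$ there lie in bags, so $|Q_i|\le M^3$ and the entries of $W$ have variance at most $2\kappa$.

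Note that $M^3/n\le M^3\nu^2=o(\nu)$. Gaussian and $\chi^2$ tail bounds show that, with conditional probability at least $1-C/p$,
$$\max_i|\xi_i-1|\le C\nu,\qquad n^{-1/2}\|W\|_{\max}\le C\nu.$$
Each row and column of $W$ has at most $M^4$ nonzero entries. On this event the Cholesky factor of $\Omega$ is therefore within $CM^4\nu$ of $\hat L$ in spectral norm, and $\|\Omega-\tilde\Omega\|\le CM^{33/2}\nu$.

Each row of $\Omega-\tilde\Omega$ has at most $2M^4$ nonzero entries. By the Cauchy–Schwarz inequality and Assumption 3,
$$\|\Omega-\bar\Omega\|_{(\infty,\infty)}\le CM^{37/2}\nu+\gamma<M^{20}\nu.\qquad\square$$
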